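# Stable Embeddings of Pulse Streams At and Below the Gaussian Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A pulse stream is the circular convolution in $\mathbb R^N$ of an $S$-sparse spike train and an $F$-sparse filter, whose supports range over families of sizes $L_S$ and $L_F$. To preserve distances with distortion $\delta\le 1/2$, the theorem of Hegde and Baraniuk asks for order $\delta^{-2}((S+F)\ln(1/\delta)+\ln(L_SL_F))$ random measurements. We improve it in three ways. (i) Order $\delta^{-2}(S+F+\ln(L_SL_F))$ suffices, whatever cancellation occurs, and Gaussian matrices need this many rows for every model other than a line. (ii) For every shift-invariant model, no matrix improves on the smaller of this count and $N$ by more than a factor $O(\ln(1/\delta))$. (iii) For contiguous filters and spikes at least $\Delta$ apart, with $F\le\Delta\le N/(2S)$, the optimum over all matrices has order
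$$\min\big\{N,\ \delta^{-2}\big(F+S\min\{\sqrt F,\ln(N/S)\}\big)\big\},$$
provided either that $F\ge\ln^2(N/S)$, or that $\Delta$ is comparable to $N/S$ and at most polynomial in $1/\delta$. In the second case a new construction can beat Gaussian matrices by an unbounded factor.

## I. INTRODUCTION

Compressive sensing replaces the $N$ samples of a signal by a few linear measurements. How few depends on the signal model, because stable recovery requires distinct signals of the model to remain well separated after measurement. Many signals, such as neuronal recordings and ultra-wideband transmissions, consist of $S$ scaled copies of one unknown pulse with $F$ nonzero entries. They have up to $SF$ nonzeros but only about $S+F$ continuous parameters.

Hegde and Baraniuk [1], [2] introduced a model for these *pulse streams*. Their main theorem states that an i.i.d. subgaussian matrix with
$$M\ge C\delta^{-2}\big((S+F)\ln(1/\delta)+\ln(L_SL_F)+t\big)\tag{1}$$
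rows preserves all squared distances up to a factor $1\pm\delta$, with probability $1-e^{-t}$. We ask what the correct count is for random matrices, and whether other matrices can do better.

We make three contributions, for $0<\delta\le1/2$. First, we remove the factor $\ln(1/\delta)$ from (1). The resulting bound is sharp for Gaussian matrices on each individual model other than a line. Second, we prove a lower bound for arbitrary matrices on any shift-invariant model. It shows that, short of taking order $N$ measurements, one can save at most a factor of order $\ln(1/\delta)$, and only on the term $\ln(L_SL_F)$. Third, we show that this saving occurs for the separated pulses of [1]. If the separation $\Delta\ge F$ is comparable to $N/S$ and at most polynomial in $1/\delta$, then $O(\delta^{-2}(F+S\sqrt F))$ measurements suffice, with no logarithmic charge for the unknown spike locations. For $\Delta\le N/(2S)$ we show that the best of this construction, a Gaussian matrix and the identity is then optimal up to constants.

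Walk and Jung [4] pointed out that the covering argument behind (1) needs control of cancellation in the convolution. They obtained additive bounds under a restricted norm multiplicativity assumption; see also [5]. The results of Zhang and Kileel [6], [7] on polynomial images need no such assumption. Applied to pulse streams, [7] gives (1) with $\ln(S+F)$ in place of $\ln(1/\delta)$, which is the best published general bound we know that allows for cancellation. Our first result sharpens their norming-set approach. Lower bounds have been studied for particular structured models, for instance in [10] for the $\ell_1$ norm. Ours build on the rank arguments of Welch [12] and Alon [13], and are related to the counting inequalities of Barvinok and Samorodnitsky [11]. We know of no earlier occurrence of the rate $S\sqrt F$ in this problem.

Section II collects background, and Section III defines the models. Section IV treats general pulse streams, Section V treats separated ones, and Section VI concludes. The proofs are in the appendices.

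## II. BACKGROUND

### A. Stable embeddings

Throughout, $0<\delta\le 1/2$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_{\rm HS}$ is the Frobenius norm.

A *secant* of $\mathcal M\subset\mathbb R^N$ is a difference of two of its elements.

*Definition 1:* An $M\times N$ matrix $\Phi$ is a *$\delta$-embedding* of $\mathcal M$ if every secant $u$ satisfies
$$(1-\delta)\|u\|^2\le\|\Phi u\|^2\le(1+\delta)\|u\|^2.$$
The least possible $M$ is denoted by $M^*(\mathcal M,\delta)$.

The identity matrix gives $M^*\le N$. We write $\phi_i$ for the columns of $\Phi$ and put $E=\Phi^\top\Phi-I$. If $\mathcal M$ is closed under real scalar multiplication, polarization shows that a $\delta$-embedding satisfies
$$|\langle Ez,z'\rangle|\le\delta\|z\|\|z'\|\qquad(z,z'\in\mathcal M).\tag{2}$$

### B. Standard estimates

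An *i.i.d. subgaussian matrix* is $M^{-1/2}$ times a matrix of i.i.d. subgaussian entries with mean zero and variance one. We use the following facts; see [18], [19] for the first three.

1. *Bernstein's inequality.* For such a matrix and a fixed unit vector $u$, we have $\Pr(|\|\Phi u\|^2-1|>\epsilon)\le2e^{-cM\epsilon^2}$ for $0<\epsilon\le1$. Here $c$ depends only on the subgaussian norm.
2. *Sudakov's inequality.* If $a_1,\dots,a_m$ have pairwise distances at least $\rho$ and $g$ is standard Gaussian, then $\mathbb E\max_i\langle a_i,g\rangle\ge c\rho\sqrt{\ln m}$.
3. *Poincaré's inequality.* A $1$-Lipschitz function of $g$ has variance at most one.
4. *The rank inequality.* By Cauchy–Schwarz, a nonzero positive semidefinite matrix $G$ has rank at least $(\operatorname{tr}G)^2/\|G\|_{\rm HS}^2$.

## III. PULSE STREAMS

Index the coordinates by $\mathbb Z_N$, and let $\mathbb R^\Omega$ be the space of vectors supported in $\Omega$. A structured sparsity model is a finite union of such spaces [3]. The model of [1] convolves two of these unions.

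*Definition 2:* Let $\mathcal A$ be a family of $L_S\ge1$ distinct subsets of $\mathbb Z_N$ of size $S\ge1$. Let $\mathcal B$ be a family of $L_F\ge1$ distinct subsets of size $F\ge1$. Their *pulse-stream model* is
$$\mathcal M=\{x*h:\ x\in\mathbb R^A,\ h\in\mathbb R^B,\ A\in\mathcal A,\ B\in\mathcal B\},$$
where $*$ is circular convolution. We put
$$D=S+F+\ln(L_SL_F).$$

The model is *shift-invariant* if $\mathcal M$ is closed under circular shifts. This holds whenever $\mathcal A$ or $\mathcal B$ is closed under them.

Fixing $h$ to be a coordinate vector shows that $\mathcal M$ contains $\mathbb R^\Omega$ for every $\Omega$ in a fixed translate of $\mathcal A$. The same holds for a translate of $\mathcal B$. We call these two families the *slices* of the model. A slice consists of $L$ sets of size $k$, where $(k,L)$ is $(S,L_S)$ or $(F,L_F)$.

*Definition 3:* For an integer $1\le\Delta\le N/S$, the *separated model* $\mathcal M^\Delta_{S,F}$ has the single filter support $\{0,\dots,F-1\}$. Its spike supports are all $S$-sets whose cyclic gaps are at least $\Delta$.

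This model is shift-invariant, and $D\le F+S+S\ln(eN/S)$.

## IV. STABLE EMBEDDING OF GENERAL PULSE STREAMS

A secant $x*h-x'*h'$ can be far smaller than its factors, so a net of the factors need not control it. We instead find a finite set of secants that controls the distortion of every matrix.

*Theorem 1:* Every pulse-stream model has a set $\mathcal T$ of at most $e^{9D}$ unit secants such that any matrix with
$$\max_{u\in\mathcal T}\big|\|\Phi u\|^2-1\big|\le\delta/2$$
is a $\delta$-embedding. In particular, for $t>0$, an i.i.d. subgaussian matrix is a $\delta$-embedding with probability at least $1-e^{-t}$ once
$$M\ge C\delta^{-2}\big(S+F+\ln(L_SL_F)+t\big).\tag{3}$$
Here $C$ depends only on the subgaussian norm.

The proof is in Appendix A. The theorem applies to any distribution that preserves the norm of a fixed vector. For example, Kane and Nelson [20] achieve error $\epsilon$ and failure probability $\eta$ with $O(\epsilon^{-2}\ln(1/\eta))$ rows and $O(\epsilon^{-1}\ln(1/\eta))$ nonzeros per column. Thus (3) is also attained with $O(\delta^{-1}(D+t))$ nonzeros per column.

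One might expect $\ln(L_SL_F)$ to be wasteful when the permitted supports overlap heavily. The next result shows that this never happens.

*Theorem 2:* Let $\mathcal M$ be any pulse-stream model.

(a) Suppose a map $f:\mathcal M\to\mathbb R^M$, not necessarily linear, satisfies $\|z-z'\|\le\|f(z)-f(z')\|\le\Lambda\|z-z'\|$ for all $z,z'\in\mathcal M$. Then
$$M\ge \frac{D}{28\ln(1+4\Lambda)}.$$

(b) Suppose $\mathcal M$ is not a line and $t\ge1$. If a matrix with i.i.d. $\mathcal N(0,1/M)$ entries is a $\delta$-embedding with probability at least $1-e^{-t}$, then $M\ge c\delta^{-2}(D+t)$.

The proof is in Appendix B. At any fixed distortion, $M^*$ therefore has order $D$ for every model. As $\delta$ decreases, a designed matrix might improve on (3). The possible gain is limited.

*Theorem 3:* Every shift-invariant pulse-stream model satisfies
$$M^*(\mathcal M,\delta)\ge c\min\left\{N,\ \delta^{-2}\Big(S+F+\frac{\ln(L_SL_F)}{\ln(1/\delta)}\Big)\right\}.$$

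The proof is in Appendix C. We show next that the denominator cannot be removed.

## V. STABLE EMBEDDING OF SEPARATED PULSE STREAMS

For separated spikes, the cost of the unknown locations can be replaced by a cost that depends on the pulse length.

*Theorem 4:* Let $F\le\Delta\le N/S$, and let $r\ge1$ be an integer with $\Delta\le\delta^{-r}$. Then
$$M^*(\mathcal M^\Delta_{S,F},\delta)\le Cr^2\delta^{-2}\Big(F+\frac N\Delta\sqrt F\Big).$$

The construction is in Appendix D. It cuts time into segments that contain $O(\sqrt F)$ pulses each. Within a segment, blocks of $F$ samples are rotated and then tensored with nearly orthogonal code vectors. The spike locations select the code vectors, but we bound the resulting error by maximizing over the signs of the pairwise interactions. There are only $e^{O(F)}$ sign patterns, and random rotations of $\mathbb R^F$ control all of them at once.

The square root also appears in a lower bound for every matrix.

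*Theorem 5:* If $\max\{F,\Delta\}\le N/(2S)$, then
$$M^*(\mathcal M^\Delta_{S,F},\delta)\ge c\min\Big\{N,\ \delta^{-2}\big(F+S\min\{\sqrt F,\ln(N/S)\}\big)\Big\}.\tag{4}$$

The proof is in Appendix E. Taking the best of Theorem 1, Theorem 4 and the identity gives the following.

*Corollary 1:* Let $\max\{F,\Delta\}\le N/(2S)$. The right side of (4) is the exact order of $M^*$ in each of these cases:

1. $F\ge\ln^2(N/S)$, with absolute constants;
2. $F\le\Delta$ and $N/(KS)\le\Delta\le\delta^{-r}$, with constants depending only on $K$ and $r$.

Under the hypothesis of Theorem 5, the windows of Appendix E give $L_S\ge(N/(8S))^S$. By Theorem 2(b), Gaussian matrices then need order $\delta^{-2}(F+S\ln(N/S))$ rows.

For example, let $\delta\to0$, and take $\Delta=\lfloor\delta^{-3}\rfloor$, $N=2S\Delta$ and $F\le\min\{S^2,\ln^2(1/\delta)\}$. The optimum has order $\delta^{-2}S\sqrt F$, whereas Gaussian matrices need order $\delta^{-2}S\ln(1/\delta)$. In this family they are optimal exactly when $F$ has order $\ln^2(N/S)$. The case $F=1$ attains the bound of Theorem 3 for every $S$.

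## VI. CONCLUSIONS

The Gaussian measurement count has order $\delta^{-2}(S+F+\ln(L_SL_F))$ for every pulse-stream model other than a line. For shift-invariant models, the smaller of this count and $N$ is within a factor $O(\ln(1/\delta))$ of the optimum over all matrices. For separated pulses in the ranges of Corollary 1, we have determined the order of that optimum.

We have not determined it for all separated models with $F<\ln^2(N/S)$ or with $\Delta>N/(2S)$. Our results concern embeddings, and we make no claim about efficient recovery.

## APPENDIX A: PROOF OF THEOREM 1

The following lemma combines Fekete points with a power argument, a device from approximation theory and convex geometry [8], [9]. Norming sets were applied to sketching in [7], with size $e^{O(n\ln n)}$ in this setting.

*Lemma 1:* Let $P$ be a nonzero vector-valued polynomial map of degree at most two in $n$ real variables. Put $U=\{P(w)/\|P(w)\|:P(w)\ne0\}$. There is a set $\mathcal T\subset U$ with $|\mathcal T|\le90^n$ such that every quadratic form $q$ satisfies
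$$\sup_U|q|\le2\max_{\mathcal T}|q|.$$

*Proof:* Let $V$ be the space of restrictions to $U$ of homogeneous polynomials of degree $16n$. Such a polynomial $f$ vanishes on $U$ exactly when $f\circ P=0$, and $f\circ P$ has degree at most $32n$. Hence
$$m:=\dim V\le\binom{33n}{n}\le(33e)^n\le90^n.$$

Fix a basis $f_1,\dots,f_m$ of $V$. The supremum of $|\det(f_i(u_j))|$ over $u_1,\dots,u_m\in U$ is finite and positive. Choose $\mathcal T=\{u_1,\dots,u_m\}$ attaining at least half of it. By Cramer's rule, every $f\in V$ satisfies $f(u)=\sum_jf(u_j)\ell_j(u)$, where $|\ell_j(u)|\le2$ on $U$. Taking $f=q^{8n}$ gives
$$\sup_U|q|\le(2m)^{1/(8n)}\max_{\mathcal T}|q|\le180^{1/8}\max_{\mathcal T}|q|\le2\max_{\mathcal T}|q|.\qquad\blacksquare$$

For each choice of four supports, $(x,h,x',h')\mapsto x*h-x'*h'$ is a quadratic map in $2(S+F)$ variables. The union of the sets supplied by Lemma 1 has size at most
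$$(L_SL_F)^2\,90^{2(S+F)}\le e^{9D}.$$
The form $q(u)=\|\Phi u\|^2-\|u\|^2$ gives the first assertion. Bernstein's inequality and a union bound give (3). $\blacksquare$

## APPENDIX B: PROOF OF THEOREM 2

We first distribute the entropy of a support family among the elements of each support.

*Lemma 2:* Let $\mathcal F$ be a family of $L$ distinct $k$-subsets of $\mathbb Z_N$. Each $\Omega\in\mathcal F$ carries a nonnegative measure $w_\Omega$, supported in $\Omega$ and of total mass $\ln L$, such that for uniform $\Omega\in\mathcal F$ and every fixed $k$-set $J$,
$$\mathbb E\,e^{w_\Omega(J)}\le4^k.$$

*Proof:* Order the coordinates and write $\Omega=\{\omega_1<\dots<\omega_k\}$. Put
$$w_\Omega(\omega_j)=-\ln\Pr(\omega_j\mid\omega_1,\dots,\omega_{j-1}).$$
These weights sum to $\ln L$ by the chain rule.

Given $I\subset\{1,\dots,k\}$ and $J'\subset J$ of equal size, list $J'$ increasingly as $(a_j)_{j\in I}$, and consider
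$$\prod_{j\in I}\mathbf 1\{\omega_j=a_j\}\,e^{w_\Omega(\omega_j)}.$$
The factor with index $j$ depends only on $\omega_1,\dots,\omega_j$. Its conditional mean given $\omega_1,\dots,\omega_{j-1}$ is at most one. Each product therefore has mean at most one. There are at most $4^k$ products, and $e^{w_\Omega(J)}$ always equals one of them. $\blacksquare$

The next lemma is a packing counterpart of the estimates for random weights in [11].

*Lemma 3:* The set $\{u\in\bigcup_{\Omega\in\mathcal F}\mathbb R^\Omega:\|u\|\le1\}$ contains at least $e^{(k+\ln L)/14}$ points with pairwise distances at least $1/2$.

*Proof:* Let $m$ be the largest number of such points, and put $H=\ln L$. Comparing volumes in one subspace gives $m\ge2^k$, which suffices if $H=0$.

Otherwise define the unit vectors $u_\Omega=H^{-1/2}\sum_i\sqrt{w_\Omega(i)}\,e_i$. By Cauchy–Schwarz, $\langle u_\Omega,u_{\Omega'}\rangle^2\le w_\Omega(\Omega')/H$. For fixed $\Omega'$, Lemma 2 gives
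$$\Pr(\|u_\Omega-u_{\Omega'}\|<1)\le\Pr(w_\Omega(\Omega')>H/4)\le4^ke^{-H/4}.$$
A maximal $1$-separated subset of these vectors thus has at least $4^{-k}e^{H/4}$ elements. Hence $H\le4\ln m+8k\ln2\le12\ln m$. Also $k\le2\ln m$. $\blacksquare$

Choose the slice with the larger value of $k+\ln L$. This value is at least $D/2$.

*Part (a).* The images of the points of Lemma 3 are $1/2$-separated and lie within distance $\Lambda$ of $f(0)$. Comparing volumes gives $e^{D/28}\le(1+4\Lambda)^M$.

*Part (b).* Since $\mathcal M$ is not a line, the chosen slice covers two distinct coordinates $i_0,i_1$. The variables
$$g_i=\sqrt M\,\langle\phi_{i_0},\phi_i\rangle/\|\phi_{i_0}\|\qquad(i\ne i_0)$$
are independent standard Gaussians. Let $Z$ be the maximum of $\|g_{\Omega\setminus\{i_0\}}\|$ over the slice, and put $a=\delta\sqrt{2M}$.

If $\Phi$ is a $\delta$-embedding, then $\|\phi_{i_0}\|^2\ge1/2$, and (2) gives $Z\le a$. Thus $\Pr(Z>a)\le e^{-t}$. Since $Z\ge|g_{i_1}|$ and $t\ge1$, the Gaussian tail bound gives $a^2\ge ct$.

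Adjoining an independent Gaussian $g_{i_0}$ changes the maximum by at most $|g_{i_0}|$. Lemma 3 and Sudakov's inequality therefore give $\mathbb EZ\ge c\sqrt D-1$. Moreover, $\operatorname{Var}Z\le1$ and $\Pr(Z\le a)>1/2$, so Chebyshev's inequality gives $a\ge\mathbb EZ-\sqrt2$. Together with $a^2\ge ct\ge c$, this yields $a^2\ge c(D+t)$. $\blacksquare$

## APPENDIX C: PROOF OF THEOREM 3

Let $\Phi$ be a $\delta$-embedding. Fix a slice with parameters $(k,L)$, and put $H=\ln L$ and $\lambda=2\ln(1/\delta)$. It suffices to prove, for each slice, that
$$M\ge c\min\{N,\ \delta^{-2}(k+H/\lambda)\}.\tag{5}$$

*Step 1: The dimension term.* Fix $\Omega$ in the slice. By shift invariance and (2), every row of $E$ has norm at most $\delta$ on each of the $N$ shifts of $\Omega$. These shifts cover each coordinate $k$ times, so $\|E\|_{\rm HS}^2\le N^2\delta^2/k$. Also $\operatorname{tr}\Phi^\top\Phi\ge N/2$. The rank inequality gives
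$$M\ge\frac{N^2/4}{2N+2N^2\delta^2/k}\ge\frac1{16}\min\{N,k/\delta^2\}.$$
This proves (5) when $H<3k\lambda$. When $\delta>1/20$, (5) follows from Theorem 2(a) with $f=\sqrt2\,\Phi$ and $\Lambda=\sqrt3$. We may therefore assume $H\ge3k\lambda$ and $\delta\le1/20$.

*Step 2: The entropy term.* We apply the rank inequality in a symmetric tensor power, as in [12], [13], and use Lemma 2 to choose the tensors. Put $p=\lfloor H/\lambda\rfloor-k$, so that $p\ge H/(3\lambda)\ge k$. Since $\sum_i\lfloor w_\Omega(i)/\lambda\rfloor\ge p$, there are integers
$$0\le n_\Omega(i)\le w_\Omega(i)/\lambda,\qquad\sum_in_\Omega(i)=p.$$
Let $\xi_\Omega$ be the sum of all tensors $e_{i_1}\otimes\dots\otimes e_{i_p}$ in which each index $i$ occurs $n_\Omega(i)$ times, normalized to unit length. Put $v_\Omega=\Phi^{\otimes p}\xi_\Omega$. These are symmetric tensors, so they lie in a space of dimension $\binom{M+p-1}{p}$. Moreover, $\|v_\Omega\|^2\ge(1-\delta)^p\ge2^{-p}$.

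For $J=\Omega\cup\Omega'$, every vector in $\mathbb R^J$ is a secant. The principal submatrix $E_J$ thus has norm at most $\delta$. Expand
$$\langle v_\Omega,v_{\Omega'}\rangle=\langle\xi_\Omega,(I+E_J)^{\otimes p}\xi_{\Omega'}\rangle$$
into $2^p$ terms. A term with $l$ identity factors has absolute value at most $\delta^{p-l}$. The indices in those $l$ positions must agree, so the term vanishes unless
$$l\le\sum_{i\in\Omega'}n_\Omega(i)\le w_\Omega(\Omega')/\lambda.$$
Consequently $\langle v_\Omega,v_{\Omega'}\rangle^2\le(4\delta^2)^pe^{w_\Omega(\Omega')}$. For independent uniform $\Omega,\Omega'$, Lemma 2 and $p\ge k$ give
$$\mathbb E\langle v_\Omega,v_{\Omega'}\rangle^2\le(16\delta^2)^p.$$
The rank inequality for $\mathbb E\,v_\Omega v_\Omega^\top$ now yields
$$\big(e(1+M/p)\big)^p\ge\binom{M+p-1}{p}\ge(64\delta^2)^{-p}.$$
Since $\delta\le1/20$, it follows that $M\ge p/(128e\delta^2)$. This proves (5). $\blacksquare$

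## APPENDIX D: PROOF OF THEOREM 4

Tensoring incoherent vectors with orthogonal matrices is a known way to obtain small block coherence [15]. We need different rotations to share one measurement space. The following lemma permits this. It is in the spirit of Haagerup's inequality [16], and its proof uses the Gaussian comparison of Marcus and Pisier [17].

*Lemma 4:* Let $Q_1,\dots,Q_s$ be independent Haar orthogonal $F\times F$ matrices. Let $v=(v_{j\nu})_{j\le s,\,\nu\le12}$ be a unit vector with components $v_{j\nu}\in\mathbb R^F$. For a symmetric sign matrix $\sigma$ of order $12s$, put
$$X_\sigma(v)=\sum_{j\ne j'}\sum_{\nu,\nu'}\sigma_{j\nu,j'\nu'}\langle Q_jv_{j\nu},Q_{j'}v_{j'\nu'}\rangle.$$
Then $\Pr(|X_\sigma(v)|>T)\le2e^{F/8-TF/144}$ for every $T>0$.

*Proof:* Realize $Q_j$ as the polar factor of a matrix $\Gamma_j$ with independent standard Gaussian entries. The positive factor is independent of $Q_j$, and its law is invariant under orthogonal conjugation. Hence $\mathbb E[\Gamma_j\mid Q_j]=\gamma Q_j$, where $\gamma$ is the mean of a uniformly chosen singular value of $\Gamma_j$. That singular value has second moment $F$ and fourth moment $F(2F+1)\le3F^2$. Hölder's inequality gives $\gamma^2\ge F/3$.

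Let $\widetilde X$ be $X_\sigma(v)$ with each $Q_j$ replaced by $\Gamma_j$. Only pairs $j\ne j'$ occur, so
$$\mathbb E[\widetilde X\mid Q_1,\dots,Q_s]=\gamma^2X_\sigma(v).$$
Summing row by row expresses $\widetilde X$ as a sum of $F$ independent copies of $g^\top Bg$, with $g$ standard Gaussian in $\mathbb R^{sF}$. The symmetric matrix $B$ has zero diagonal blocks, and its other blocks are
$$B_{jj'}=\sum_{\nu,\nu'}\sigma_{j\nu,j'\nu'}\,v_{j\nu}v_{j'\nu'}^\top.$$
Thus $\operatorname{tr}B=0$ and $\|B\|_{\rm HS}\le\sum_j(\sum_\nu\|v_{j\nu}\|)^2\le12$.

Let $b_i$ be the eigenvalues of $B$. Using $-\ln(1-a)\le a+a^2$ for $|a|\le1/2$, we obtain
$$\mathbb Ee^{\pm g^\top Bg/48}=\prod_i(1\mp b_i/24)^{-1/2}\le e^{1/8}.$$
Jensen's inequality gives $\mathbb Ee^{\pm\gamma^2X_\sigma(v)/48}\le e^{F/8}$, and Markov's inequality completes the proof. $\blacksquare$

*Step 1: Partitioning time.* Regard signals as sequences on $\{0,\dots,N-1\}$, padded with zeros on the right. Cut the time axis into consecutive *blocks* of length $F$. Group $\kappa=\lceil\Delta/F\rceil$ consecutive blocks into a *window*, and $s=\lceil\sqrt F\rceil$ consecutive windows into a *segment*. At most $1+N/(s\Delta)$ segments are needed.

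We measure each segment separately with the same matrix. Squared norms add over segments, so it suffices to preserve the norm of the restriction $u$ of any secant to any segment.

*Step 2: Describing the restricted secants.* Extend the two spike trains periodically to $\mathbb Z$. Each remains $\Delta$-separated, and each pulse occupies an interval of length $F$. A window has length less than $2\Delta$, so it meets at most three pulses of each stream. A pulse meets at most two blocks.

Call a block *active* if it meets both $\{0,\dots,N-1\}$ and a pulse of either stream. Each window has at most $12$ active blocks. List the contents of the active blocks of window $j$ as $v_{j1},\dots,v_{j,12}$, filling unused slots with zeros. This gives a vector $v$ with $\|v\|=\|u\|$.

The vector $v$ is a quadratic function of at most $6s$ pulse amplitudes and $2F$ filter coefficients. We treat these as independent variables; there are at most $8F$ of them. The function is determined by the following data:

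- for each pulse, its stream, its starting point modulo $F$, and the slots, if any, that receive its two pieces;
- the slot, if any, that is truncated at time $N$.

The number of possible functions is therefore at most
$$(12s+1)\big(1+2F(12s+1)^2\big)^{6s}\le e^{CF}.$$
This bound does not depend on $N$ or $\Delta$.

*Step 3: Choosing the rotations.* Apply Lemma 1 to each nonzero function above. This gives at most $e^{CF}$ test vectors in total. There are at most $2^{144s^2}\le e^{CF}$ sign matrices. By Lemma 4 and a union bound, for a sufficiently large absolute constant $T$ there are $Q_1,\dots,Q_s$ such that $|X_\sigma|\le T$ on all test vectors, for all $\sigma$.

Each $X_\sigma$ is a quadratic form. Lemma 1 therefore gives $|X_\sigma(v)|\le2T\|v\|^2$ for every $v$ from Step 2 and every $\sigma$. Choose $\sigma$ to match the signs of the inner products. The pairs within a common window, which $X_\sigma$ omits, contribute at most $\sum_j(\sum_\nu\|v_{j\nu}\|)^2\le12\|v\|^2$. Write $u_a$ for the content of block $a$ and $j(a)$ for its window. We conclude that every restricted secant satisfies
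$$\sum_{a\ne a'}|\langle Q_{j(a)}u_a,Q_{j(a')}u_{a'}\rangle|\le(2T+12)\|u\|^2.\tag{6}$$

*Step 4: The matrix.* Put $\epsilon=\delta/(2T+12)$ and choose a prime $q\in[r/\epsilon,2r/\epsilon]$. Following DeVore [14], take the normalized indicator vectors of the graphs of all polynomials of degree at most $r$ over $\mathbb F_q$. These are $q^{r+1}$ unit vectors in $\mathbb R^{q^2}$. Two distinct polynomials agree at no more than $r$ points, so the inner products lie in $[0,\epsilon]$.

A segment has $s\kappa\le F\kappa\le2\Delta\le q^{r+1}$ blocks. Assign a different vector $\psi_a$ to each block, and define
$$\Phi_0u=\sum_a\psi_a\otimes Q_{j(a)}u_a\in\mathbb R^{q^2F}.$$
By (6),
$$\big|\|\Phi_0u\|^2-\|u\|^2\big|=\Big|\sum_{a\ne a'}\langle\psi_a,\psi_{a'}\rangle\langle Q_{j(a)}u_a,Q_{j(a')}u_{a'}\rangle\Big|\le\delta\|u\|^2.$$
The total number of rows is at most
$$q^2F\Big(1+\frac N{s\Delta}\Big)\le Cr^2\delta^{-2}\Big(F+\frac N\Delta\sqrt F\Big).\qquad\blacksquare$$

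## APPENDIX E: PROOF OF THEOREM 5

Let $\Phi$ be a $\delta$-embedding. Put $q=\lfloor N/(2S)\rfloor$ and $R=F\lfloor q/F\rfloor$. Define the windows
$$W_j=2qj+\{0,\dots,R-1\},\qquad0\le j<S.$$
Their union $U$ has size $n=SR\ge N/8$. Any choice of one position in each window is a permitted spike support. Taking $z'$ in (2) to be a spike train on such a support gives
$$\sum_j\max_{i\in W_j}(Ez)_i^2\le\delta^2\|z\|^2\qquad(z\in\mathcal M^\Delta_{S,F}).\tag{7}$$
We will test (7) on a random pulse stream.

Put $\ell=\min\{\sqrt F,\ln R\}$. Then $\min\{\sqrt F,\ln(N/S)\}\le\ell+3$. Theorem 3 already gives $M\ge c\min\{N,\delta^{-2}(S+F)\}$. It therefore suffices to prove $M\ge c\delta^{-2}S\ell$ under the assumptions
$$\ell\ge3,\qquad M\le n/1024,\qquad M\le2^{-15}\delta^{-2}S\ell.\tag{8}$$

*Step 1: Many columns of $E$ are far apart.* Let $\Phi_U$ consist of the columns indexed by $U$, and put $\theta=n/(32M)\ge32$. Let $\Pi$ project onto the eigenspaces of $\Phi_U\Phi_U^\top$ with eigenvalue at least $\theta$. Then
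$$\sum_{i\in U}\|(I-\Pi)\phi_i\|^2\le M\theta=n/32.$$
Call $i\in U$ *good* if $\|(I-\Pi)\phi_i\|\le1/4$. At least $n/2$ indices are good. Hence at least $S/4$ windows contain at least $R/4$ good indices each. Call these windows *rich*.

For distinct good $i,i'$, we have $\|\phi_i-\phi_{i'}\|\ge1$, and so $\|\Pi(\phi_i-\phi_{i'})\|\ge1/2$. Let $y$ be the restriction of $E(e_i-e_{i'})$ to $U$. Then
$$\|y\|\ge\|\Phi_U^\top(\phi_i-\phi_{i'})\|-\sqrt2\ge\sqrt\theta/2-\sqrt2\ge\sqrt\theta/4.$$
Thus $\|y\|^2\ge n/(512M)$.

*Step 2: A random pulse stream detects this separation.* Divide each window into $R/F$ blocks of length $F$. Independently for each $j$, let $\tau_j$ be the start of a uniformly chosen block of $W_j$. Let $x\in\mathbb R^S$ and $h\in\mathbb R^F$ be standard Gaussian vectors, independent of each other and of $\tau$. Then
$$z=\sum_{j=0}^{S-1}\sum_{b=0}^{F-1}x_jh_be_{\tau_j+b}$$
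belongs to the model, and $\|z\|=\|x\|\|h\|$. Write $(Ez)_i=\langle a_i,x\rangle$, where $a_i\in\mathbb R^S$ depends only on $\tau$ and $h$.

For $i,i',y$ as in Step 1, we have $a_i-a_{i'}=Yh$, where $Y=(y_{\tau_j+b})_{j,b}$. By (2), $\|Y\|\le2\delta$ for every $\tau$. The rows of $Y$ are independent, and
$$\mathbb E\|Y\|_{\rm HS}^2=\frac FR\|y\|^2\ge\mu:=\frac{SF}{512M}.$$

Put $\beta=1/(8\delta^2)$. The eigenvalues of $2\beta Y^\top Y$ lie in $[0,1]$, so
$$\mathbb E_he^{-\beta\|Yh\|^2}=\det(I+2\beta Y^\top Y)^{-1/2}\le e^{-\beta\|Y\|_{\rm HS}^2/2}.$$
The quantity $\beta\|Y\|_{\rm HS}^2/2$ is a sum over the rows of independent variables in $[0,1]$. Each such variable $X$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Averaging over $\tau$ gives $\mathbb Ee^{-\beta\|Yh\|^2}\le e^{-\beta\mu/4}$. By Markov's inequality, (8) and $\ell^2\le F$,
$$\Pr(\|a_i-a_{i'}\|^2\le\mu/8)\le e^{-\mu/(64\delta^2)}\le e^{-F/\ell}\le e^{-\ell}.\tag{9}$$

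*Step 3: Maximizing within each window.* In a rich window, fix $m=\lfloor e^{\ell/2}\rfloor$ good indices. This is possible because $m\le\sqrt R\le R/4$. Also $\ln m\ge\ell/4$.

There are at most $e^\ell/2$ pairs of these indices. By (9), with probability at least $1/2$ the corresponding vectors $a_i$ are pairwise at distance at least $\sqrt{\mu/8}$. Sudakov's inequality in the variable $x$ then gives
$$\mathbb E\max_{i\in W_j}(Ez)_i^2\ge c\mu\ell.$$
Sum over the rich windows and take expectations in (7). Since $\mathbb E\|z\|^2=SF$, we obtain
$$\delta^2SF\ge cS\mu\ell=\frac{cS^2F\ell}{512M}.$$
Hence $M\ge c\delta^{-2}S\ell$, as required. $\blacksquare$
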